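# Risk-Aware Noise-to-State Gains Can Jump at Risk Neutrality

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chapman and Kalogerias proved that, for a Schur stable linear system, a coherent risk of the state energy is at most a decaying term plus a constant times the same risk of the noise energy. We study the best such constant, the gain, when the noise is independent and zero-mean. Consider the coherent risk functionals whose value on every nonnegative cost $Z$ lies between $E(Z)$ and $E(Z)+\delta\|Z\|_q$. For every $\delta>0$, their largest gain lies between $\Gamma_k$ and $(1+11\sqrt\delta)^2\Gamma_k$. Here $k=\max\{1,\lceil q\rceil-1\}$, and $\Gamma_k$ is a deterministic gain for inputs built from groups of $k$ aligned shocks. Consequently, for a nonzero dynamics matrix, the largest gain tends to the risk-neutral gain as $\delta\to0$ if and only if $q\le2$. For a scalar system with pole $r\in(0,1)$ and $k\le1/(1-r^2)$, the limit is exactly $k$ times the risk-neutral gain. We also find the exact limit for identically distributed noise and law-invariant functionals. For nonlinear contractions with additive noise, we determine the worst-case gain up to universal constants for every $\delta>0$.

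## I. Introduction

A noise-to-state stability property bounds the size of the state in terms of the size of the noise [2]. Chapman and Kalogerias [1] developed a version in which both sizes are measured by one risk functional $\varrho$. For $x_{t+1}=Ax_t+w_t$ with $A$ Schur stable, and for any real-valued coherent $\varrho$ on $\mathcal L^q$, their Theorem 2 gives
$$\varrho(x_t^\top Rx_t)\le a\lambda^t\,x_0^\top Rx_0+c\,\sup_s\varrho(w_s^\top Qw_s),\tag{1}$$
provided that the noise energies are bounded in $\mathcal L^q$. The matrix $Q$ solves a Lyapunov inequality, and $c$ depends on neither $\varrho$ nor the noise distribution.

How small can $c$ be? In the scalar case $A=r\in(0,1)$ with $R=Q=1$, the best value available from [1] is $(1-r)^{-2}$. A constant disturbance attains this value, so an improvement requires centered noise. For independent zero-mean noise and $\varrho=E$, the best constant is $(1-r^2)^{-1}$, which is far smaller when $r$ is close to one. It is natural to expect that a functional close to the mean has a constant close to this risk-neutral value.

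We show that this is guaranteed when closeness is measured in $\mathcal L^q$ with $q\le2$, and that it can fail for every $q>2$. An arbitrarily small amount of risk aversion can then multiply the constant by an integer, which increases by one each time $q$ passes an integer.

### A. Literature related to risk-aware gains

The closest work is [1]. Kishida [3] studied stability for a distributionally robust conditional value-at-risk (CVaR), and Singh et al. [4] used recursive risk functionals. Recent work such as [5] concerns controller synthesis. We know of no earlier determination of the best constant in (1) near the mean.

If $\varrho$ is law-invariant, then $Y\mapsto\varrho(Y^2)^{1/2}$ is a rearrangement-invariant norm. Johnson and Schechtman [6] estimated sums of independent variables in such norms, and Astashkin and Sukochev [7] identified the constants up to universal factors. Estimates of that kind do not determine the limits found here, and our main upper bound does not assume law invariance. Change-of-measure inequalities such as those in [8] do not assume it either. However, they involve higher nominal moments, which the risk of the noise energy does not control.

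Several of our tools are borrowed. Coincidences of rare values are the standard extremal examples in the theory of [6], [7]. Deleting the largest summands and symmetrizing the rest is a classical method [9, Ch. 6]; see [10] for trimming under a variance assumption. We use concentration inequalities of Talagrand [11] and Pinelis [13], an $\ell_1$–$\ell_2$ splitting as in [12], and a rotation argument in the spirit of [14]. The quantity $\Gamma_k$ is related to the $k$-support norm [15] and to sparse $\mathcal H_\infty$ analysis [16].

### B. Contributions

Our theorems concern independent zero-mean noise and coherent functionals that dominate the mean. Theorem 1 determines the largest gain near the mean for every Schur stable linear system. Its lower bound is achieved along one line segment of CVaR mixtures that does not depend on the system. Theorem 2 gives the exact limit when the noise is also identically distributed and the functional is law-invariant. That limit can be smaller, but it can still exceed the risk-neutral gain. Theorem 3 treats nonlinear contractions with additive noise and gives the order of their worst-case gain at every distance from the mean. Theorems 1 and 3 rest on a moment inequality, with an optimal exponent, for sums that have only finite variances (Lemma 3).

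### C. Organization, notation, and terminology

Section II defines the gains, Section III presents the theorems, and Section IV gives examples. Section V concludes, and the Appendix contains the lemmas.

The probability space is $[0,1]$ with Lebesgue measure. The norm of $\mathcal L^q$ is $\|\cdot\|_q$, and $q^*$ is the conjugate exponent. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_2$ for the induced matrix norm, $\mathcal I_F$ for an indicator, and $y_+=\max\{y,0\}$. A density is a random variable $\xi\ge0$ with $E(\xi)=1$. The nonincreasing rearrangement of $Z\ge0$ is $Z^\downarrow$. Throughout, $q\in[1,\infty)$, $\delta>0$, and
$$k:=\max\{1,\lceil q\rceil-1\},\qquad D:=q\ln(e+\delta).$$
Thus $q\le k+1$, and $k<q$ whenever $q>1$.

## II. Risk-aware noise-to-state gains

A real-valued coherent risk functional on $\mathcal L^q$ has the form $\varrho(Z)=\sup_{\xi\in\mathcal A}E(\xi Z)$, where $\mathcal A$ is a family of densities bounded in $\mathcal L^{q^*}$ [17, Th. 6.6]. In particular, $Y\mapsto\varrho(|Y|^2)^{1/2}$ satisfies the triangle inequality.

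**Definition 1 (Functionals near the mean).** $\mathcal R(q,\delta)$ is the class of real-valued coherent risk functionals on $\mathcal L^q$ such that
$$E(Z)\le\varrho(Z)\le E(Z)+\delta\|Z\|_q\quad\text{for all nonnegative }Z\in\mathcal L^q.\tag{2}$$

By duality, the right inequality in (2) says that $\|(\xi-1)_+\|_{q^*}\le\delta$ for all $\xi\in\mathcal A$. Also $\|(\xi-1)_+\|_1\le1$. Monotonicity and interpolation of $\mathcal L^p$ norms therefore give
$$\|(\xi-1)_+\|_{(m+1)/m}\le\min\{\delta,\ \delta^{q/(m+1)}\}\quad\text{for every integer }m\ge k.\tag{3}$$

**Example 1 (Law-invariant functionals).** For each density $\xi$, there is a uniform variable $U$ with $\xi=\xi^\downarrow(U)$ almost everywhere [18, Ch. 2]. If $\varrho$ is law-invariant, then evaluating it at $Z^\downarrow(U)$ shows that
$$\int_0^1\xi^\downarrow Z^\downarrow\le\varrho(Z),\qquad\xi\in\mathcal A,\quad Z\ge0.\tag{4}$$
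Chebyshev's integral inequality now gives $\varrho(Z)\ge E(Z)$. Hence every law-invariant real-valued coherent functional on $\mathcal L^q$ belongs to $\mathcal R(q,\delta)$ for some $\delta$. For instance, the order-$q$ mean-upper-semideviation with weight $\beta\in(0,1]$ belongs to $\mathcal R(q,\beta)$.

**Example 2 (CVaR).** For $\mathrm{CVaR}_\alpha$, the family $\mathcal A$ consists of all densities bounded by $1/\alpha$. Thus $|\mathrm{CVaR}_\alpha(Z)|\le\alpha^{-1/q}\|Z\|_q$. For $Z\ge0$, we have the standard formulas
$$\mathrm{CVaR}_\alpha(Z)=\frac1\alpha\int_0^\alpha Z^\downarrow=\inf_{y\ge0}\Big(y+\frac1\alpha E(Z-y)_+\Big).\tag{5}$$
The density $\mathcal I_F/P(F)$ and Jensen's inequality give
$$\mathrm{CVaR}_\alpha(|Y|^2)\ge|E(Y\mid F)|^2\quad\text{whenever }P(F)\ge\alpha.\tag{6}$$

Now consider
$$x_{t+1}=Ax_t+w_t,\qquad t=0,1,\dots,\tag{7}$$
where $A\in\mathbb R^{n\times n}$ is Schur stable. Fix any positive definite matrices $R$ and $Q$, and let $\psi(x)=x^\top Rx$. We call the noise *admissible* if the $w_t$ are independent and zero-mean with $|w_t|^2\in\mathcal L^q$.

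**Definition 2 (Gain).** $G(\varrho)$ is the least $c$ such that, when $x_0=0$,
$$\varrho(\psi(x_t))\le c\,b,\qquad b:=\sup_s\varrho(w_s^\top Qw_s),$$
for all $t$ and all admissible noises with $b<\infty$. The gain $G^{\rm iid}(\varrho)$ is defined in the same way using only identically distributed admissible noises.

For any deterministic $x_0$ and any $\varepsilon>0$, the triangle inequality gives
$$\varrho(\psi(x_t))\le(1+1/\varepsilon)\psi(A^tx_0)+(1+\varepsilon)G(\varrho)\,b.$$
So $G(\varrho)$ is the infimum of the constants $c$ for which a bound of the form (1) holds for all admissible noises.

When $x_0=0$ and $t$ is fixed, we write
$$\psi(x_t)=|S_t|^2,\quad S_t:=\sum_{i<t}M_iv_i,\quad M_i:=R^{1/2}A^iQ^{-1/2},\quad v_i:=Q^{1/2}w_{t-1-i}.$$

**Definition 3 (Gains for aligned shocks).** An $m$-*pattern* is a sequence $z=(z_0,z_1,\dots)$ in $\mathbb R^n$ with at most $m$ nonzero terms. With $Mz:=\sum_iM_iz_i$, define
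$$\Gamma_m:=\sup\Big\{\sum_{\ell=1}^L|Mz^\ell|^2:\ \sum_{\ell=1}^L|z_i^\ell|^2\le1\text{ for every }i\Big\},\tag{8}$$
where the supremum runs over all finite families of $m$-patterns. Let $\Lambda_m$ be the same supremum restricted to $L=1$, and let $\Theta:=\lambda_{\max}(\sum_iM_i^\top M_i)$.

We have $\Gamma_1=\sum_i|M_i|_2^2$, $\Gamma_1\le\Gamma_m\le m\Gamma_1$, and $\Lambda_1\le\Theta$. The identity $E|S_t|^2=\sum_iE|M_iv_i|^2$ shows that the risk-neutral gains are
$$G(E)=\Gamma_1,\qquad G^{\rm iid}(E)=\Theta.$$
They are approached by taking each $v_i$ to be a unit vector times a random sign. The same noises show that $G(\varrho)\ge\Gamma_1$ and $G^{\rm iid}(\varrho)\ge\Theta$ for every $\varrho\in\mathcal R(q,\delta)$.

## III. Sharp gains for stochastic systems

**Theorem 1 (Gain near the mean).** Consider (7) with $A$ Schur stable.

1. Every $\varrho\in\mathcal R(q,\delta)$ satisfies
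$$G(\varrho)\le\min\big\{(1+11\sqrt\delta)^2\,\Gamma_k,\ \ 400\,\Gamma_{\lfloor D\rfloor}\big\}.$$
2. There is a law-invariant $\varrho_*$, depending only on $q$, with the following property. For every $\delta\in(0,1]$, the functional $\varrho_\delta:=(1-\delta)E+\delta\varrho_*$ belongs to $\mathcal R(q,\delta)$ and satisfies $G(\varrho_\delta)\ge\Gamma_k$. Bounded symmetric noises suffice for this lower bound.
3. Consequently,
$$\lim_{\delta\downarrow0}\ \sup_{\varrho\in\mathcal R(q,\delta)}G(\varrho)=\lim_{\delta\downarrow0}G(\varrho_\delta)=\Gamma_k.$$
If $A\ne0$, this limit equals $G(E)$ if and only if $q\le2$.

**Remark 1 (Discussion of Theorem 1).** For one fixed noise process with energies bounded in $\mathcal L^q$, the risk of the state energy does tend to its mean. The jump concerns the best guarantee that is uniform over noise distributions, which is the kind of guarantee given by (1).

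The following heuristic explains the integer $k$. Suppose that a shock has probability $p$ and energy $1/\beta$, so that its mean energy is $p/\beta$. Placing weight $\beta$ on a coincidence of $m$ shocks requires $\delta$ of order $\beta p^{-m/q}$. Both quantities can be made small exactly when $m<q$. The proof shows that nothing else contributes in the limit.

*Proof.* Part 1: Fix $t$, $\xi\in\mathcal A$, and an integer $m\ge k$. Lemma 1 provides $d_i\ge0$ with $\sum_{i<t}d_i\le\Gamma_m$ such that $|Mz|^2\le\sum_id_i|z_i|^2$ for all $m$-patterns supported in $\{0,\dots,t-1\}$. Put $Y_i=\sqrt{d_i}\,v_i$ and $B_i=M_i/\sqrt{d_i}$. If $d_i=0$, then $M_i=0$, and we put $B_i=0$.

Then $S_t=\sum_iB_iY_i$ satisfies condition (a) preceding Lemma 3. By the left inequality in (2), both $\sum_iE|Y_i|^2$ and $\sum_iE(\xi|Y_i|^2)$ are at most $\Gamma_mb$. Lemma 4 and (3) give
$$E(\xi|S_t|^2)\le\Big(1+11\sqrt{\min\{\delta,\delta^{q/(m+1)}\}}\Big)^2\,\Gamma_m\,b.\tag{9}$$
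The choice $m=k$ gives the first bound. For $m=\lfloor D\rfloor$, we have $m+1>D\ge q$, so $m\ge k$ and $\delta^{q/(m+1)}\le e$. Since $(1+11\sqrt e)^2<400$, this gives the second bound.

Part 2: If $q\le2$, take $\varrho_*=E$. Otherwise, for $j\ge1$, let
$$p_j=2^{-(j+1)!},\qquad\alpha_j=p_j^k,\qquad\beta_j=2^{-j}p_j^{k/q},$$
and define
$$\varrho_*=\Big(1-\sum_j\beta_j\Big)E+\sum_j\beta_j\,\mathrm{CVaR}_{\alpha_j}.$$
Since $\sum_j\beta_j\alpha_j^{-1/q}=1$, Example 2 shows that $\varrho_\delta\in\mathcal R(q,\delta)$.

Let $j\ge2$ and $P(F)=2p_j$. The mean and each $\mathrm{CVaR}_{\alpha_i}$ with $i<j$ assign at most $2p_j/\alpha_{j-1}$ to $\mathcal I_F$. The remaining CVaR terms assign at most one. Using $\alpha_{j-1}=p_j^{k/(j+1)}$, we obtain
$$\frac{\varrho_\delta(\mathcal I_F)}{\delta\beta_j}\le\kappa_j:=\frac{2^{j+1}}\delta\,p_j^{\,1-k/q-k/(j+1)}+1+\Big(\frac{p_{j+1}}{p_j}\Big)^{k/q}.\tag{10}$$
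Because $k<q$, we have $\kappa_j\to1$.

Take a family $z^1,\dots,z^L$ of $k$-patterns that is feasible in (8) and supported in $\{0,\dots,t-1\}$. Fix $J\ge1$. Let $\theta_0,\dots,\theta_{t-1}$ be independent. Each takes the values $\ell$ and $-\ell$ with probability $p_{J+\ell}$ apiece, for $1\le\ell\le L$, and is zero otherwise. Set
$$v_i=\pm\frac{z_i^\ell}{\sqrt{\delta\beta_{J+\ell}}}\ \text{ if }\theta_i=\pm\ell,\qquad v_i=0\ \text{ if }\theta_i=0,$$
and let $w_s=0$ for $s\ge t$. Subadditivity and (10) give
$$\varrho_\delta(|v_i|^2)\le\sum_\ell\kappa_{J+\ell}|z_i^\ell|^2\le\sup_{j>J}\kappa_j.$$

Let $F_\ell$ be the event that $\theta_i=\ell$ for all $i$ in the support of $z^\ell$. Then $P(F_\ell)\ge\alpha_{J+\ell}$. The other $v_i$ remain centered given $F_\ell$, so $E(S_t\mid F_\ell)=Mz^\ell/\sqrt{\delta\beta_{J+\ell}}$. By (6),
$$\varrho_\delta(|S_t|^2)\ge\sum_\ell\delta\beta_{J+\ell}\,\mathrm{CVaR}_{\alpha_{J+\ell}}(|S_t|^2)\ge\sum_\ell|Mz^\ell|^2.$$
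Let $J\to\infty$, and then take the supremum over families.

Part 3: The limits follow from Parts 1 and 2. Since $k=1$ exactly when $q\le2$, it remains to show that $\Gamma_2>\Gamma_1$ if $A\ne0$.

Choose unit vectors $e_i$ with $|M_ie_i|=|M_i|_2$. The vector $y=M_0^\top M_1e_1$ is nonzero, because $M_0$ is invertible and $M_1\ne0$. For $s\in(0,1)$, use the pattern with $z_0=sy/|y|$ and $z_1=e_1$. Add the one-term patterns $z_0=\sqrt{1-s^2}\,e_0$ and $z_i=e_i$ for $2\le i<t$. Letting $t\to\infty$ gives
$$\Gamma_2\ge\Gamma_1+2s|y|-s^2|M_0|_2^2,$$
which exceeds $\Gamma_1$ for small $s$. ∎

The noise in Part 2 has a time-varying distribution, as permitted in [1]. The next theorem determines what happens without this freedom.

**Theorem 2 (Identically distributed noise).** Consider (7) with $A$ Schur stable.

1. As $\delta\downarrow0$, the supremum of $G^{\rm iid}(\varrho)$ over law-invariant $\varrho\in\mathcal R(q,\delta)$ tends to $\max\{\Theta,\Lambda_k\}$.
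2. If $q>1$, the supremum of $G^{\rm iid}(\varrho)$ over all $\varrho\in\mathcal R(q,\delta)$ tends to $\Gamma_k$.

**Remark 2 (Discussion of Theorem 2).** For $q>1$, neither law invariance nor identical distribution lowers the limit when imposed alone. Together they leave two competing mechanisms: the ordinary accumulation of variance, and a single group of $k$ aligned shocks. The limit is the larger of the two corresponding gains.

*Proof.* Part 1, lower bound: The functional $E$ gives $\Theta$, which settles the case $q\le2$. For $q>2$, fix $s\in(k,q)$. For small $\beta>0$, let
$$\varrho^{\beta,s}:=(1-\beta)E+\beta\,\mathrm{CVaR}_{\beta^s}\ \in\ \mathcal R(q,\beta^{1-s/q}).\tag{11}$$
Take a $k$-pattern $z$ supported in $\{0,\dots,t-1\}$ with all $|z_i|\le1$, and put $p=\beta^{s/k}$. Let the common law of the $v_i$ place mass $p$ at each point $\pm z_j/\sqrt\beta$ with $z_j\ne0$, and the remaining mass at zero. Masses add if points coincide. Then
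$$\varrho^{\beta,s}(|v_i|^2)\le1+2kp/\beta\to1\quad\text{as }\beta\to0.$$
The event that $v_i=z_i/\sqrt\beta$ on the support of $z$ has probability at least $\beta^s$. Hence (6) gives $\varrho^{\beta,s}(|S_t|^2)\ge|Mz|^2$, and so $\liminf_{\beta\downarrow0}G^{\rm iid}(\varrho^{\beta,s})\ge\Lambda_k$.

Part 1, upper bound: Let $\varrho\in\mathcal R(q,\delta)$ be law-invariant, and scale the noise so that $b\le1$. Fix an integer $N\ge1$ and $h>0$, and put
$$K=\max\{\Theta,\Lambda_k\},\qquad K'=K(1+N^2/h^2),\qquad C=(h+\sqrt N)\sum_i|M_i|_2.$$
For $1\le t\le N$, Lemma 5 gives nonnegative $U,U'$ such that
$$|S_t|\le U+U',\quad\|U'\|_{2k+2}\le C,\quad\mathrm{CVaR}_\alpha(U^2)\le K'\,\mathrm{CVaR}_\alpha(|v_0|^2)\ \text{ for all }\alpha\in(0,1].\tag{12}$$

Fix $\xi\in\mathcal A$, and let $\xi_0=\min\{\xi,1\}$ and $\xi_1=(\xi-1)_+$. Put $a_j=\int_0^1\xi_j^\downarrow\,(|v_0|^2)^\downarrow$ for $j=0,1$. Since $\xi_0^\downarrow+\xi_1^\downarrow=\xi^\downarrow$, inequality (4) gives $a_0+a_1\le1$. Chebyshev's integral inequality gives $a_0\ge(1-\delta)E|v_0|^2\ge E|v_0|^2-\delta$. Therefore
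$$E(\xi_0|S_t|^2)\le\Theta\,E|v_0|^2\le K'(a_0+\delta).$$

The function $\xi_1^\downarrow$ is a nonnegative superposition of indicators of intervals $(0,\alpha)$. So the Hardy–Littlewood rearrangement inequality, (5), and (12) give
$$E(\xi_1U^2)\le\int_0^1\xi_1^\downarrow\,(U^2)^\downarrow\le K'a_1.$$
By Hölder's inequality and (3), $E(\xi_1U'^2)\le\delta C^2$. Combining these estimates yields
$$E(\xi|S_t|^2)\le K'':=K'(1+\delta)+2C\sqrt{K'\delta}+C^2\delta.$$
For $t>N$, we apply the triangle inequality to the terms with $i\ge N$. Thus
$$G^{\rm iid}(\varrho)^{1/2}\le\sqrt{K''}+\sum_{i\ge N}|M_i|_2,$$
uniformly in $\varrho$. Let $\delta\to0$, then $h\to\infty$, and then $N\to\infty$.

Part 2: The upper bound follows from Theorem 1. For the lower bound, take a feasible family $z^1,\dots,z^L$ of $k$-patterns supported in $\{0,\dots,t-1\}$. For small $p>0$, put $\beta=\delta p^{k/q}/L$. Let the common law place mass $p$ at each nonzero point $\pm z_j^\ell/\sqrt\beta$, and the remaining mass at zero. Since $k<q$,
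$$E|v_0|^2\le2kLp/\beta\to0\quad\text{as }p\to0.$$

Let $F_\ell$ be the event that $v_i=z_i^\ell/\sqrt\beta$ on the support of $z^\ell$, so that $P(F_\ell)\ge p^k$. Define
$$\xi=1-L\beta+\beta\sum_\ell\frac{\mathcal I_{F_\ell}}{P(F_\ell)},\qquad\varrho(Z)=\max\{E(Z),E(\xi Z)\}.$$
Then $\|(\xi-1)_+\|_{q^*}\le L\beta p^{-k/q}=\delta$, so $\varrho\in\mathcal R(q,\delta)$.

We have $E(|v_i|^2\mid F_\ell)\le|z_i^\ell|^2/\beta+E|v_0|^2$, and the noise from time $t$ onward is independent of $\xi$. Hence $b\le1+E|v_0|^2$. Conditional Jensen's inequality gives $E(\xi|S_t|^2)\ge\sum_\ell|Mz^\ell|^2$. Let $p\to0$, and take the supremum over families. ∎

We next consider systems of the form
$$x_{t+1}=f(x_t)+w_t,\qquad|f(x)|\le r|x|\ \text{ for all }x\in\mathbb R^n,\tag{13}$$
where $f$ is Borel-measurable and $r\in(0,1)$. Let $\mathcal G(q,\delta,r)$ be the least $c$ such that
$$\varrho(|x_t|^2)^{1/2}\le r^t|x_0|+\Big(c\,\sup_s\varrho(|w_s|^2)\Big)^{1/2}$$
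for all such systems in all dimensions, all $\varrho\in\mathcal R(q,\delta)$, all admissible noises, all deterministic $x_0$, and all $t$. Put $\tau=1/(1-r^2)$ and
$$\gamma_m(r):=\Big(\frac{1-r^j}{1-r}+r^j\sqrt{(m-j)\tau}\Big)^2,\qquad j=(m-\lfloor\tau\rfloor)_+.\tag{14}$$
In particular, $\gamma_m(r)=m\tau$ when $m\le\tau$. By Lemma 6, $\gamma_m(r)$ equals $\Gamma_m$ for the scalar system $A=r$ with $R=Q=1$.

**Theorem 3 (Nonlinear contractions).** For all $q\in[1,\infty)$, $\delta>0$, and $r\in(0,1)$,
$$\gamma_k(r)\le\mathcal G(q,\delta,r)\le(1+11\sqrt\delta)^2\,\gamma_k(r)\tag{15}$$
and
$$\tfrac1{12}\,\tau\min\{\tau,D\}\le\mathcal G(q,\delta,r)\le400\,\tau\min\{\tau,D\}.\tag{16}$$
Both lower bounds already hold for the scalar map $f(x)=rx$ and law-invariant functionals.

**Remark 3 (Discussion of Theorem 3).** The constant in [1] has order $\tau^2$. For fixed $q$ and $\delta$, centered noise reduces this to order $\tau$. For the class as a whole, the order $\tau^2$ is correct exactly when $q\ln(e+\delta)$ is at least of order $\tau$.

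*Proof.* Upper bounds: We construct $y_s\in\mathbb R^{n+1}$ with $|x_s|\le|y_s|$, starting from $y_0=(x_0,0)$. Given $y_s$, the vector
$$u_s=\Big(f(x_s),\ \sqrt{r^2|y_s|^2-|f(x_s)|^2}\Big)$$
has norm $r|y_s|$. Let $O_s$ be the orthogonal reflection that maps $u_s$ to $ry_s$, or the identity if these vectors coincide. Define
$$y_{s+1}=ry_s+O_s(w_s,0)=O_s\big(u_s+(w_s,0)\big).$$
Then $|y_{s+1}|\ge|x_{s+1}|$, and $O_s$ is a Borel function of $w_0,\dots,w_{s-1}$. Consequently,
$$|x_t|\le r^t|x_0|+|S|,\qquad S=\sum_{s<t}r^{t-1-s}O_s(w_s,0).$$

For $m\ge k$, apply Lemma 1 with $M_i=r^i$. The resulting $d_i$ are positive and have sum at most $\gamma_m(r)$. Testing Lemma 1 with $z_i=r^i/d_i$ on a set $I$ shows that $\sum_{i\in I}r^{2i}/d_i\le1$ whenever $|I|\le m$. With $i=t-1-s$, put
$$Y_s=\sqrt{d_i}\,(w_s,0),\qquad B_s=r^id_i^{-1/2}O_s.$$
Condition (b) preceding Lemma 3 holds. Lemma 4 therefore gives (9) for $S$, with $\gamma_m(r)\le m\tau$ in place of $\Gamma_m$.

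The choices $m=k$ and $m=\lfloor D\rfloor$ yield the upper bound in (15) and $\mathcal G\le400D\tau$. The triangle inequality also gives $\mathcal G\le(1-r)^{-2}\le4\tau^2$.

Lower bounds: The classes $\mathcal R(q,\delta)$ increase with $\delta$, so Theorem 1 and Lemma 6 give the lower bound in (15). Moreover,
$$\gamma_k(r)\ge\tau\min\{k,\lfloor\tau\rfloor\}\ge\tfrac12\tau\min\{q,\tau\}.$$
If $\delta\le4$, then $D\le2q$, and the lower bound in (16) follows.

If $\delta>4$, let $m=\lfloor q\log_2\delta\rfloor$. Then $m\ge D/2$ and $\mathrm{CVaR}_{2^{-m}}\in\mathcal R(q,\delta)$. Take $f(x)=rx$, $x_0=0$, and independent random signs as the noise. Write $x_t=X_0+\dots+X_{m-1}$, where $X_j$ collects the terms $r^iw_{t-1-i}$ with $i\equiv j\pmod m$.

The density $\xi=\prod_j(1+\operatorname{sgn}X_j)$ is at most $2^m$, and $E(\xi x_t)=\sum_jE|X_j|$. Since $EX_j^4\le3(EX_j^2)^2$, Hölder's inequality gives $E|X_j|\ge\|X_j\|_2/\sqrt3$. As $t\to\infty$, we have $\|X_j\|_2\to r^j/\sqrt{1-r^{2m}}$. Using $E(\xi x_t^2)\ge(E(\xi x_t))^2$, we conclude that
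$$\mathcal G\ge\frac{1-r^{2m}}{3(1-r)^2(1+r^m)^2}\ge\frac{\tau^2}3\big(1-e^{-m/\tau}\big)\ge\frac\tau6\min\{\tau,m\}.$$
This proves the lower bound in (16). ∎

## IV. Illustrative examples

**Illustration 1 (The staircase).** Take the scalar system with $r^2=0.99$ and $R=Q=1$, so that $\tau=100$. The best constant from [1] is about $39{,}800$. The limit in Theorem 1 is as follows.

| Range of $q$ | $[1,2]$ | $(2,3]$ | $(3,4]$ | $(4,5]$ |
|---|---|---|---|---|
| Limiting gain | 100 | 200 | 300 | 400 |

For $q=3$, the gain along the segment $\varrho_\delta$ equals $100$ at $\delta=0$ and is at least $200$ for every $\delta\in(0,1]$. Every functional in $\mathcal R(3,0.01)$ has gain at most $882$.

**Illustration 2 (Mean–CVaR mixtures).** The effect also occurs for the two-term mixtures (11). Let $s>1$ be a noninteger. Theorem 2 and its proof, with $q=\lceil s\rceil$, give
$$\lim_{\beta\downarrow0}G^{\rm iid}\big((1-\beta)E+\beta\,\mathrm{CVaR}_{\beta^s}\big)=\max\{\Theta,\Lambda_{\lfloor s\rfloor}\}.$$
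For the scalar system with $r=1/2$ and $R=Q=1$, the risk-neutral gain is $4/3$. The limit equals $4/3$ for $1<s<2$, $9/4$ for $2<s<3$, and $49/16$ for $3<s<4$.

**Illustration 3 (Why the functional must dominate the mean).** In the scalar system, let $w_0,\dots,w_{t-1}$ be independent, equal to $1$ or $-1$ with probability $p$ each, and zero otherwise. Let the later noise vanish. Put $F=\{w_0=\dots=w_{t-1}\}$ and $\varrho=E(\,\cdot\mid F)$.

Since $P(F)\to1$ as $p\to0$, the right inequality in (2) holds with arbitrarily small $\delta$. On $F$, however, $x_t=w_0(1-r^t)/(1-r)$. Letting $t$ grow shows that, without the left inequality in (2), the constant $(1-r)^{-2}$ from [1] cannot be improved even for zero-mean noise.

## V. Conclusion

For independent zero-mean noise and coherent functionals that dominate the mean, we have determined how far the constant in (1) can be lowered, uniformly over functionals near the mean. For a nonzero Schur stable matrix, the risk-neutral value is recovered exactly when $q\le2$. For larger $q$, a guarantee must account for $\lceil q\rceil-1$ aligned shocks, however small the risk aversion is. We have not optimized the numerical constants, and the exact worst-case gain at a fixed $\delta>0$ remains undetermined.

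## Appendix

**Lemma 1.** For integers $m,t\ge1$, there are $d_0,\dots,d_{t-1}\ge0$ with $\sum_id_i\le\Gamma_m$ such that $|Mz|^2\le\sum_id_i|z_i|^2$ for every $m$-pattern supported in $\{0,\dots,t-1\}$.

*Proof.* For $c\in[0,\infty)^t$, let $\phi(c)$ be the supremum in (8) over such patterns, with the constraints replaced by $\sum_\ell|z_i^\ell|^2\le c_i$. This function is finite, nonnegative, and positively homogeneous. Concatenating families shows that it is superadditive, and hence concave.

Let $d$ be a supergradient at $\mathbf1=(1,\dots,1)$, so that $\phi(c)\le\phi(\mathbf1)+d^\top(c-\mathbf1)$. The choices $c=0$ and $c=2\cdot\mathbf1$ give $d^\top\mathbf1=\phi(\mathbf1)\le\Gamma_m$. Thus $0\le\phi(c)\le d^\top c$ for all $c$, which forces $d\ge0$. Now take $c_i=|z_i|^2$. ∎

**Lemma 2.** Let $a_1,\dots,a_N$ be independent, nonnegative, and integrable. Let $H$ be their sum after the $m$ largest are deleted, with $H=0$ if $N\le m$. Then $\|H\|_{m+1}\le\sum_iE(a_i)$.

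*Proof.* Deleting any $m$ or fewer terms leaves a sum of at least $H$. Summing over one index at a time therefore gives
$$H^{m+1}\le\sum_{i_0,\dots,i_m\text{ distinct}}a_{i_0}\cdots a_{i_m}.$$
Take expectations and use independence. ∎

In the next two lemmas, $m\ge1$ is an integer and $Y_0,\dots,Y_{t-1}$ are independent, zero-mean, square-integrable random vectors. We write
$$S=\sum_iB_iY_i,\qquad V=\Big(\sum_i|Y_i|^2\Big)^{1/2},\qquad\sigma=\|V\|_2.$$
We assume that the matrices $B_i$ satisfy one of two conditions.

**(a)** They are deterministic, and for all vectors $y_i$,
$$\Big|\sum_{i\in I}B_iy_i\Big|^2\le\sum_{i\in I}|y_i|^2\quad\text{whenever }|I|\le m.\tag{17}$$

**(b)** Each $B_i$ is a Borel function of $(Y_j)_{j<i}$ and satisfies $|B_i|_2\le c_i$. The $c_i$ are deterministic, and $\sum_{i\in I}c_i^2\le1$ whenever $|I|\le m$.

By the Cauchy–Schwarz inequality, (17) also holds pathwise under (b).

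We use two published inequalities.

- *Talagrand* [11]. Let $\varepsilon$ be uniform on $\{-1,1\}^t$, let $\mathcal C\subseteq\{-1,1\}^t$ be nonempty, and let $d_{\mathcal C}$ be the Euclidean distance from $\varepsilon$ to the convex hull of $\mathcal C$. Then $E\exp(d_{\mathcal C}^2/8)\le1/P(\varepsilon\in\mathcal C)$.
- *Pinelis* [13, Th. 3.5]. Let $X$ be a finite sum of martingale differences in a Euclidean space, with norms bounded by constants $h_i$. Then $P(|X|\ge y)\le2\exp\big(-y^2/(2\sum_ih_i^2)\big)$ for $y\ge0$.

**Lemma 3.** Under (a) or (b), $\|(|S|-V)_+\|_{2m+2}\le10\,\sigma$.

*Proof.* Let $Y^+$ and $Y^-$ be independent copies of the sequence, and let $\varepsilon_i$ be independent random signs, independent of both. We may realize $Y_i=Y_i^{\varepsilon_i}$. Then $Y_i'=Y_i^{-\varepsilon_i}$ defines an independent copy of $Y$, and $Y_i-Y_i'=\varepsilon_iZ_i$ with $Z_i=Y_i^+-Y_i^-$.

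Keep $B_i$ as a function of $Y$, and put $\tilde S=\sum_i\varepsilon_iB_iZ_i$ and $\tilde V=(\sum_i|Z_i|^2)^{1/2}$. Then
$$E(\tilde S\mid Y)=S,\qquad E(\tilde V\mid Y)\le V+\sigma.$$
Let $J$ index the $\min\{m,t\}$ largest $|Z_i|$, with ties broken by index. Define
$$\hat S=\sum_{i\notin J}\varepsilon_iB_iZ_i,\qquad T=\Big(\sum_{i\notin J}|Z_i|^2\Big)^{1/2}.$$
By (17), $|\tilde S|\le\tilde V+|\hat S|$. Hence
$$(|S|-V)_+\le\sigma+E(|\hat S|\mid Y).$$
Lemma 2 gives $\|T\|_{2m+2}\le\sqrt2\,\sigma$. Since $1+6.3\sqrt2<10$, it suffices to prove that
$$\|\hat S\|_{2m+2}\le6.3\,T\quad\text{conditionally on }(Y^+,Y^-).\tag{18}$$
From now on, only the signs are random, and we may assume $T>0$.

Under (a), define the seminorm $\Phi(y)=|\sum_{i\notin J}y_iB_iZ_i|$ on $\mathbb R^t$. Since $E\Phi(\varepsilon)^2\le T^2$, the set $\mathcal C$ of sign vectors with $\Phi\le\sqrt2\,T$ has probability at least $1/2$. Let $y$ be the point of its convex hull nearest to $\varepsilon$. Then $\Phi(y)\le\sqrt2\,T$. For some unit vector $u$,
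$$\Phi(\varepsilon-y)=\sum_{i\notin J}(\varepsilon_i-y_i)\langle B_i^\top u,Z_i\rangle.$$

The adjoint form of (17) is $\sum_{i\in I}|B_i^\top u|^2\le1$ for $|I|\le m$. So the indices of the $m$ largest $|B_i^\top u|$ contribute at most $2T$ to this sum. All other indices have $|B_i^\top u|\le m^{-1/2}$, and together they contribute at most $d_{\mathcal C}T/\sqrt m$. Thus
$$|\hat S|\le\big(\sqrt2+2+d_{\mathcal C}/\sqrt m\big)T.$$
Talagrand's inequality and the bound $x^{m+1}\le((m+1)/e)^{m+1}e^x$ for $x\ge0$ give
$$E\,d_{\mathcal C}^{\,2m+2}\le2\big(8(m+1)/e\big)^{m+1}.$$
Therefore $\|d_{\mathcal C}\|_{2m+2}/\sqrt m\le2^{1/4}\cdot4/\sqrt e$. Since $\sqrt2+2+2^{1/4}\cdot4/\sqrt e<6.3$, this proves (18).

Under (b), the indices of the $m$ largest $c_i$ contribute at most $T$ to $|\hat S|$. The other terms form a sum $X$ of martingale differences with respect to the signs, with norms at most $|Z_i|/\sqrt m$. Integrating Pinelis's inequality gives
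$$E|X|^{2m+2}\le2(m+1)!\,(2T^2/m)^{m+1}\le(2T)^{2m+2},$$
where we used $2(m+1)!\le(m+1)^{m+1}$. So (18) holds with $3$ in place of $6.3$. ∎

The exponent $2m+2$ cannot be increased. To see this, take $m+1$ scalar variables that equal $\pm p^{-1/2}$ with probability $p$ each and are zero otherwise, and let $B_i=m^{-1/2}$. Then $\sigma$ does not depend on $p$, while $|S|-V$ is a fixed positive multiple of $p^{-1/2}$ with probability at least $p^{m+1}$.

**Lemma 4.** Assume (a) or (b). Let $\xi$ be a density with $\|(\xi-1)_+\|_{(m+1)/m}\le\Delta$, and suppose that $E(V^2)\le\nu$ and $E(\xi V^2)\le\nu$. Then
$$E(\xi|S|^2)\le(1+11\sqrt\Delta)^2\,\nu.$$

*Proof.* Let $\xi_0=\min\{\xi,1\}$ and $\xi_1=(\xi-1)_+$. Hölder's inequality and Lemma 3 give $E\big(\xi_1(|S|-V)_+^2\big)\le100\Delta\nu$. By the Cauchy–Schwarz inequality,
$$E(\xi_1|S|^2)\le E(\xi_1V^2)+20\sqrt\Delta\,\nu+100\Delta\nu.\tag{19}$$

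Next, write $|S|^2=\sum_i|B_iY_i|^2+W$, where
$$W=2\sum_j\Big\langle\sum_{i<j}B_iY_i,\ B_jY_j\Big\rangle.$$
The summands indexed by $j$ are martingale differences. Since $|B_i|_2\le1$ and $Y_j$ is independent of the past, we have $E(W)=0$ and
$$E(W^2)\le4\sum_{i<j}E|Y_i|^2\,E|Y_j|^2\le2\nu^2.$$
Also $E(1-\xi_0)^2\le E(1-\xi_0)=E(\xi_1)\le\Delta$. Hence
$$E(\xi_0|S|^2)\le E(\xi_0V^2)+E\big((\xi_0-1)W\big)\le E(\xi_0V^2)+\sqrt{2\Delta}\,\nu.$$
Add this to (19) and use $20+\sqrt2<22$. ∎

**Lemma 5.** Let $v_0,\dots,v_{t-1}$ be independent and identically distributed, with $E|v_0|^2\le1$ and $t\le N$. For $h>0$, and with $K,K',C$ as in the proof of Theorem 2, there are nonnegative $U,U'$ satisfying (12).

*Proof.* Let $J$ index the $\min\{k,t\}$ largest $|v_i|$, and let $J'=\{i\in J:|v_i|>h\}$. Put $T=(\sum_{i\notin J}|v_i|^2)^{1/2}$ and
$$U=\Big|\sum_{i\in J'}M_iv_i\Big|,\qquad U'=(h+T)\sum_i|M_i|_2.$$
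Then $|S_t|\le U+U'$, and Lemma 2 gives $\|U'\|_{2k+2}\le C$.

Fix $y\ge0$. If $|J'|\ge2$, then $U^2\le\Lambda_k\max_{i\in J'}|v_i|^2$, and some index $j$ other than the maximizing one has $|v_j|>h$. Treating the case $|J'|\le1$ separately, we obtain
$$(U^2-Ky)_+\le\sum_i(|M_iv_i|^2-Ky)_++K\sum_{i\ne j}(|v_i|^2-y)_+\,\mathcal I_{\{|v_j|>h\}}.$$

In the expectation of the first sum, each $v_i$ may be replaced by $v_0$. The map $a\mapsto(a-Ky)_+$ is superadditive on $[0,\infty)$, and $\sum_i|M_iv_0|^2\le K|v_0|^2$. So that expectation is at most $K\,E(|v_0|^2-y)_+$. For the second sum, use independence and $P(|v_j|>h)\le h^{-2}$. Together these give
$$E(U^2-Ky)_+\le K'\,E(|v_0|^2-y)_+.$$
The last inequality in (12) now follows from (5) and $K\le K'$. ∎

**Lemma 6.** If $n=1$ and $M_i=r^i$ with $r\in(0,1)$, then $\Gamma_m=\gamma_m(r)$.

*Proof.* Take $j$ as in (14). Let $c_i=r^i$ for $i<j$, and let $c_i=r^j\sqrt{\tau/(m-j)}$ for $i\ge j$. Since $m-j\le\tau$, we have $c_i\ge r^i$. If $j\ge1$, then $r^2\tau=\tau-1<m-j$, so the sequence $(c_i)$ is nonincreasing in all cases. Direct summation gives
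$$\sum_{i<m}c_i=\sum_{i\ge0}\frac{r^{2i}}{c_i}=\sqrt{\gamma_m(r)}.$$
By the Cauchy–Schwarz inequality, every $m$-pattern satisfies $|Mz|^2\le\sqrt{\gamma_m(r)}\sum_ir^{2i}z_i^2/c_i$. Summing over a feasible family gives $\Gamma_m\le\gamma_m(r)$.

Conversely, the numbers $\pi_i=r^{2i}/c_i^2$ lie in $(0,1]$ and sum to $m$. The polytope $\{\pi\in[0,1]^t:\sum_i\pi_i\le m\}$ has only zero-one vertices. So $(\pi_i)_{i<t}$ is a convex combination, with weights $\lambda_\ell$, of indicators of sets $I_\ell$ with $|I_\ell|\le m$. The patterns $z_i^\ell=\sqrt{\lambda_\ell/\pi_i}\,\mathcal I_{\{i\in I_\ell\}}$ are feasible in (8), and
$$\sum_\ell|Mz^\ell|^2\ge\Big(\sum_\ell\sqrt{\lambda_\ell}\,Mz^\ell\Big)^2=\Big(\sum_{i<t}\frac{r^{2i}}{c_i}\Big)^2.$$
Let $t\to\infty$. ∎
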